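# The exact price of aggregation with BIC-type penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider aggregation of $M$ arbitrary functions in fixed design Gaussian regression with known variance $\sigma^2$, by least squares with a nondecreasing penalty on the number of nonzero weights. Bunea, Tsybakov and Wegkamp proved an oracle inequality with leading constant $1+a$ for such an aggregate. We determine how far it can be improved. If the penalty is subadditive and charges $m$ weights at least $16\sigma^2m\log(eM/m)/n$ plus explicit lower order terms, the risk is at most the minimum of approximation error plus penalty, both with constant one, plus $24\sigma^2/n$. The expected excess risk over the best combination of $D=o(M)$ functions can thus be made at most $(16+o(1))\sigma^2D\log(M/D)/n$. Conversely, no nondecreasing penalty chosen independently of the dictionary and of $D$ achieves a constant below 16. Exponential weighting is known to achieve 4. When $D\to\infty$ and $D=o(M)$, we also find the exact worst-case constant along a one-parameter family of penalties. The upper bounds come from a new inequality for the degrees of freedom of subset selection.

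*Key words and phrases.* Aggregation, BIC, degrees of freedom, Föllmer drift, lower bounds, oracle inequalities, penalized least squares.

## 1. Introduction

Suppose that we observe
$$Y_i=f(X_i)+W_i,\qquad i=1,\dots,n,\tag{1.1}$$
at fixed design points $X_i$, with independent $N(0,\sigma^2)$ errors. A dictionary $f_1,\dots,f_M$ is given. Write $\mathsf f_\lambda=\sum_j\lambda_jf_j$, let $M(\lambda)$ count the nonzero coordinates of $\lambda\in\mathbb R^M$, and put $\|g\|_n^2=n^{-1}\sum_ig^2(X_i)$. We study the aggregates $\widetilde f=\mathsf f_{\widehat\lambda}$, where
$$\widehat\lambda\in\arg\min_{\lambda\in\mathbb R^M}\Big\{\frac1n\sum_{i=1}^n(Y_i-\mathsf f_\lambda(X_i))^2+\mathrm{pen}(\lambda)\Big\},\qquad \mathrm{pen}(\lambda)=\frac{\sigma^2}{n}\,p(M(\lambda)),\tag{1.2}$$
and $p$ is nondecreasing.

Bunea, Tsybakov and Wegkamp [7] showed that one such aggregate attains the optimal rates of model selection (MS), convex (C), linear (L) and subset (S) aggregation at once. With $\ell_m=\log\{eM/(m\vee1)\}$, their penalty is
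$$p^{(a)}(m)=m\Big\{2+2\,\frac{2+a}{1+a}\sqrt{2\ell_m}+4\,\frac{1+a}{a}\,\ell_m\Big\},\qquad a>0.\tag{1.3}$$
Their Theorem 3.1 multiplies the approximation error by $1+a$, and its remainder diverges as $a\to0$.

To separate the limits of the method from those of its analysis, define
$$\Delta_M(p,D)=\sup\ \frac n{\sigma^2}\Big\{\mathbb E_f\|\widetilde f-f\|_n^2-\inf_{M(\lambda)\le D}\|\mathsf f_\lambda-f\|_n^2\Big\}.$$
The supremum is over $n$, the design, the dictionary of size $M$ and $f$. Thus $\sigma^2\Delta_M(p,D)/n$ is the best remainder in an (S) oracle inequality with leading constant one. Our main result is that, whenever $D_M\to\infty$ and $D_M=o(M)$,
$$\lim_{M\to\infty}\ \inf_p\ \max_{1\le D\le D_M}\ \frac{\Delta_M(p,D)}{D\log(M/D)}=16.\tag{1.4}$$
The infimum runs over all nondecreasing $p$. In the family (1.3), the value 16 is attained at $a=1/3$ and only there.

The upper bound in (1.4) follows from a nonasymptotic inequality. If $p$ is subadditive and $p(m)\ge m(16\ell_m+8\log\ell_m+25)$, then for every dictionary
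$$\mathbb E_f\|\widetilde f-f\|_n^2\le\inf_{\lambda\in\mathbb R^M}\big\{\|\mathsf f_\lambda-f\|_n^2+\mathrm{pen}(\lambda)\big\}+\frac{24\sigma^2}n.\tag{1.5}$$
The infimum is the value that the criterion (1.2) would reach on noiseless data, the analogue of the index of resolvability of Barron and Cover [3].

The published risk bounds for (1.2) with an arbitrary dictionary that we know of have leading constants larger than one [5, 6, 7, 15, 16]. Leading constant one was obtained with other procedures, namely exponential weighting [13, 16] and $Q$-aggregation [4, 8]. It is incompatible with the optimal (MS) rate for rules that select a single element of the dictionary [17]. The bounds of [13, 16] give the constant 4 for exponential weighting on the scale of (1.4). No estimator has a constant below 2 [9]. For orthonormal dictionaries and sparse means, the constant 2 is reached over wide ranges of sparsity by penalties close to $2m\log(M/m)$ [1]. So (1.4) shows that, for arbitrary dictionaries and misspecified $f$, no choice of $p$ closes the gap between (1.2) and exponential weighting. The best penalty is also eight times larger than the orthonormal theory suggests.

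Our main tool bounds the degrees of freedom of $\widetilde f$. These were computed for orthogonal designs in [19]. General designs are considered in [14, 20], and the upper estimate in [20] is proportional to $M$. When the penalty is replaced by a constraint on $M(\lambda)$, the degrees of freedom can be arbitrarily large [11]. We bound them in terms of the expected penalty.

The proof draws on three existing ideas. Comparing a fit with points on a segment issuing from it goes back at least to Audibert's star estimator [2]. Russo and Zou [18] control selection bias by mutual information. Our coupling is built from Föllmer's drift [10], as in Lehec's proof of the Gaussian transport inequality [12]. The additional step is Lemma B.2, which measures how well a second fit, independent of the first, can still correlate with the original noise.

Section 2 fixes notation. Section 3 contains the degrees of freedom bound and (1.5). Section 4 bounds the remainder as a function of the size of the penalty, and Section 5 gives the lower bounds. The proofs are in two appendices.

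## 2. Notation and assumptions

The first two assumptions are in force everywhere. The third is needed only for upper bounds.

**Assumption (A1).** The errors $W_i$ are independent $N(0,\sigma^2)$, with $\sigma^2>0$ known.

**Assumption (A2).** The function $p:\{0,\dots,M\}\to[0,\infty)$ is deterministic and nondecreasing, with $p(0)=0$.

**Assumption (A3).** The function $p$ is subadditive: $p(m'')\le p(m)+p(m')$ whenever $m''\le m+m'$.

Under (A2), Assumption (A3) holds if $p(m)/m$ is nonincreasing. Put
$$h(m)=m\Big(\ell_m+\frac12\log\ell_m+\frac43\Big),\qquad p_c(m)=c\,h(m)+3m.$$
The function $h$ is increasing and $m\ell_m\le h(m)\le\frac73m\ell_m$. Both $p_c$ and $p^{(a)}$ satisfy (A2) and (A3).

A sequence of penalties $p=p_M$ has *level* $c\in[0,\infty)$ if $p(m)/(m\ell_m)\to c$ whenever $m\ge1$ and $M/m\to\infty$. The level of $p_c$ is $c$, and that of $p^{(a)}$ is $4+4/a$.

It is convenient to identify a function $g$ with the vector $(g(X_i)/\sigma)_{i\le n}$, and to rescale the data in the same way. With $|\cdot|$ the Euclidean norm, $|g|^2=n\sigma^{-2}\|g\|_n^2$, and (1.1) becomes $Y=f+W$ with $W\sim N(0,I_n)$. For $J\subset\{1,\dots,M\}$, let $\Pi_J$ be the orthogonal projection onto the span of $\{f_j:j\in J\}$, and let
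$$\mathrm{crit}(J)=|Y-\Pi_JY|^2+p(|J|).$$
We fix any measurable choice of $\widehat\lambda$. Its support $\widehat J$ minimizes crit, and $\widetilde f=\Pi_{\widehat J}Y$. We write $\widehat m=|\widehat J|$. The degrees of freedom of an estimator $\bar f$ are
$$\mathrm{df}(\bar f)=\mathbb E\langle W,\bar f\rangle,$$
which is $\sigma^{-2}\sum_i\mathrm{Cov}(Y_i,\bar f(X_i))$ in the original units.

## 3. An oracle inequality with unit constants

The first theorem applies to any selection rule, and so covers inexact minimization of the criterion.

**Theorem 3.1.** *Assume (A1)–(A3). Let $\bar J$ be a subset of $\{1,\dots,M\}$ depending measurably on $Y$. Put $\bar f=\Pi_{\bar J}Y$, $\bar m=|\bar J|$ and $\gamma=\mathrm{crit}(\bar J)-\min_J\mathrm{crit}(J)$. For every dictionary, every $f$ and $0<\theta\le1/2$,*
$$\mathrm{df}(\bar f)\le\theta\,\mathbb E\{p(\bar m)+3\bar m+\gamma\}+\frac{\mathbb Eh(\bar m)+3}{\theta}.\tag{3.1}$$
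*In particular, if $p\ge p_c$ for some $c\ge4$, then*
$$\mathrm{df}(\widetilde f)\le\frac2{\sqrt c}\,\mathbb Ep(\widehat m)+3\sqrt c.\tag{3.2}$$

The expected optimism of the residual sum of squares is $2\,\mathrm{df}(\widetilde f)$. By (3.2), the penalty pays for it, up to an additive constant, once $c=16$.

**Corollary 3.2.** *Assume (A1)–(A3) and $p\ge p_{16}$. Then (1.5) holds for all $n$, $M$, all dictionaries and all $f$. This includes $p=p^{(a)}$ for $0<a\le1/8$.*

As a consequence, all four bounds of [7, Corollary 3.2] hold with leading constant one. Let $\Lambda^M=\{\lambda:\lambda_j\ge0,\ \sum_j\lambda_j\le1\}$.

**Corollary 3.3.** *Assume (A1)–(A3), $M\ge2$ and $p_{16}(m)\le p(m)\le Am\ell_m$ for all $m$. There is a constant $C$, depending only on $A$, such that $R=\mathbb E_f\|\widetilde f-f\|_n^2$ satisfies*
$$\begin{aligned}
R&\le\min_j\|f_j-f\|_n^2+C\sigma^2(\log M)/n,\\
R&\le\inf_{M(\lambda)\le D}\|\mathsf f_\lambda-f\|_n^2+C\sigma^2D\ell_D/n\qquad(1\le D\le M),\\
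R&\le\inf_{\lambda\in\mathbb R^M}\|\mathsf f_\lambda-f\|_n^2+C\sigma^2M/n.
\end{aligned}$$
*If $f,f_1,\dots,f_M$ are bounded in absolute value by $L$, then also*
$$R\le\inf_{\lambda\in\Lambda^M}\|\mathsf f_\lambda-f\|_n^2+C(L^2+\sigma^2)\begin{cases}M/n,&M\le\sqrt n,\\ \sqrt{\log(eM/\sqrt n)/n},&M>\sqrt n.\end{cases}$$

See Appendices A.1 and A.2 for the proofs.

**Remark 1.** Although $\widetilde f$ selects one model, the midpoint of any two fits also competes in (1.2). By (A3), it costs at most the sum of their penalties. This limits how far apart two nearly optimal fits can be, and explains why the lower bound for selectors in [17] does not apply.

## 4. The remainder as a function of the penalty level

For $c,w\ge0$, let
$$\rho(c,w)=c(1-w^2)+2\sqrt{2c}\;w\min(\sqrt2\,w,\ w+1),\qquad\rho(c)=\sup_{w\ge0}\rho(c,w).$$
In the examples of Section 5, $w^2$ is the ratio of the size of the selected model to that of the oracle. The function $\rho(c,\cdot)$ is quadratic on each side of $w=1+\sqrt2$. Maximizing the two pieces gives
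$$\rho(c)=\begin{cases}\infty,&0<c\le8,\\[2pt] c+2\sqrt c/(\sqrt c-\sqrt8),&8<c\le6+4\sqrt2,\\[2pt] c+(3+2\sqrt2)(4\sqrt c-c),&6+4\sqrt2\le c\le16,\\[2pt] c,&c\ge16.\end{cases}\tag{4.1}$$
On $(0,\infty)$ its unique minimum is $\rho(16)=16$.

**Theorem 4.1.** *Assume (A1), and let $M\to\infty$ with $1\le D=o(M)$.*

*(i) If $p$ satisfies (A2) and (A3), has level $c>8$, and $p\ge p_c$, then*
$$\Delta_M(p,D)\le(\rho(c)+o(1))\,D\log(M/D).$$

*(ii) If $0<a\le1/3$ is fixed, then $\Delta_M(p^{(a)},D)\le p^{(a)}(D)+3D+72$ for all large $M$.*

See Appendix A.3 for the proof. Part (ii) needs a separate argument because $p^{(a)}(m)$ may fall below $p_{16}(m)$ when $m$ is comparable with $M$.

## 5. Lower bounds

The results of this section do not require subadditivity.

**Theorem 5.1.** *Assume (A1) and (A2). Let $p$ have level $c>0$, and let $M\to\infty$ with $1\le D=o(M)$. Put*
$$\underline\rho=\liminf\frac{\Delta_M(p,D)}{D\log(M/D)}.$$

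*(i) If $c\ge16$ or $D\to\infty$, then $\underline\rho\ge\rho(c)$.*

*(ii) If $c\ne16$, then $\underline\rho>16$, whether or not $D\to\infty$.*

Together with Theorem 4.1, this identifies $\rho(c)$ as the exact worst-case constant of $p_c$ when $D\to\infty$ and $D=o(M)$. It also shows that (1.5) fails for large $M$ at every level $0<c<16$, whatever constant replaces 24. Hence, at $\theta=1/4$, neither of the coefficients $\theta$ and $1/\theta$ in (3.1) can be reduced.

Penalties of other shapes do no better.

**Theorem 5.2.** *Assume (A1). If $D_M\to\infty$ and $D_M=o(M)$, then (1.4) holds, with the infimum over all $p$ satisfying (A2). The limit is attained by $p_{16}$.*

See Appendices A.4 and A.5 for the proofs. Theorems 4.1(ii) and 5.1 immediately give the best tuning of the aggregate of [7].

**Corollary 5.3.** *Assume (A1), fix $a>0$, and let $M\to\infty$ with $1\le D=o(M)$. The ratio $\Delta_M(p^{(a)},D)/\{D\log(M/D)\}$ converges to $4+4/a$ if $a\le1/3$. Its lower limit exceeds 16 if $a>1/3$.*

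At $a=1/3$, the bound in [7] has leading constant $4/3$ and remainder constant 24. The exact values are 1 and 16.

**Remark 2.** The lower bounds remain true if all functions must be bounded by a given $L>0$, as in [7]. Each example consists of finitely many vectors in some $\mathbb R^d$. Map the coordinate vectors to the normalized indicators of $d$ disjoint blocks of $N'$ design points. This is an isometry, and the sup-norms tend to zero as $N'\to\infty$.

**Remark 3.** Theorem 5.2 concerns one penalty that serves all $D\le D_M$ and all dictionaries, as universal aggregation requires. It does not cover a penalty tailored to one value of $D$ or to the Gram matrix. For bounded $D$ and $8<c<16$, we do not claim that $\rho(c)$ is the exact constant.

## Appendix A: Proofs

We use the rescaled vectors of Section 2 and write $\mathrm{Var}(F)=\mathbb E|F-\mathbb EF|^2$.

### A.1. Proof of Theorem 3.1

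Let $Z\sim N(0,I_n)$ be independent of $W$, and put $F=\bar f+2\Pi_{\bar J}Z$. The added noise makes the mutual information $I$ between $F$ and $W$ finite. Write $V=\mathrm{Var}(F)$ and $d=\mathbb E\,\mathrm{rank}(\Pi_{\bar J})\le\mathbb E\bar m$. Then
$$\mathbb E(F\mid W)=\bar f,\qquad\mathbb E\langle W,F\rangle=\mathrm{df}(\bar f),\qquad\mathrm{Var}(\bar f)=V-4d.$$

*Step 1: the information.* The vector $F$ is a function of the pair $(\bar J,\Pi_{\bar J}(W+2Z))$. So $I$ is at most the expected Kullback divergence of the conditional law of this pair, given $W$, from any fixed measure of total mass at most one.

Give each $J$ of size $m$ the mass $2^{-m-1}e^{-m\ell_m}$, and spread this mass according to $N(0,4\ell_m\Pi_J)$. The total mass is at most one because $\binom Mm\le e^{m\ell_m}$. With $\xi$ as in Lemma B.1, the divergence of $N(\Pi_JW,4\Pi_J)$ from $N(0,4\ell_m\Pi_J)$ is
$$\frac{\mathrm{rank}(\Pi_J)}2\Big(\log\ell_m+\frac1{\ell_m}-1\Big)+\frac{|\Pi_JW|^2}{8\ell_m}\le\frac m2\log\ell_m+\frac{7m}{12}+\frac\xi8.$$
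Since $7/12+\log2<4/3$ and $\mathbb E\xi\le16$, we obtain
$$I\le\mathbb Eh(\bar m)+3.\tag{A.1}$$

*Step 2: a second fit.* Let $W'$ be given by Lemma B.2. Let $\bar J'$ and $F'$ be the set and the fit that the rule produces from the data $f+W'$. Then $F'$ is independent of $F$, and $(W',\bar J',F')$ has the same law as $(W,\bar J,\bar f)$. With $\eta=\mathbb E\langle W'-W,F'\rangle$, the lemma gives
$$\theta\eta\le\Sigma,\qquad\text{where}\quad\Sigma=2I-2\theta\,\mathrm{df}(\bar f)+\theta^2V\ge0.\tag{A.2}$$

*Step 3: the midpoint.* The vector $(F+F')/2$ lies in the span indexed by $\bar J\cup\bar J'$. The definition of $\gamma$ and (A3) therefore give
$$|Y-\bar f|^2\le|Y-(F+F')/2|^2+p(|\bar J'|)+\gamma.$$
Also $|Y-F|^2=|Y-\bar f|^2+4|\Pi_{\bar J}Z|^2$. Expanding the square and taking expectations,
$$\mathbb E\langle Y-F,F'-F\rangle-\tfrac14\mathbb E|F'-F|^2\le\mathbb E\{p(\bar m)+\gamma\}+4d.$$
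The vectors $F$ and $F'$ are independent with equal means. Hence $\mathbb E\langle f-F,F'-F\rangle=V$ and $\mathbb E|F'-F|^2=2V-4d$. Moreover $\mathbb E\langle W',F'\rangle=\mathbb E\langle W,F\rangle$, so $\mathbb E\langle W,F'-F\rangle=-\eta$. The last display becomes
$$V/2\le\mathbb E\{p(\bar m)+\gamma\}+3d+\eta.$$
Combining this with (A.2),
$$\mathrm{df}(\bar f)=\frac I\theta+\frac{\theta V}2-\frac\Sigma{2\theta}\le\frac I\theta+\theta\,\mathbb E\{p(\bar m)+3\bar m+\gamma\}+\Big(1-\frac1{2\theta}\Big)\Sigma.$$
The last term is nonpositive for $\theta\le1/2$, and (A.1) yields (3.1). For (3.2), take $\bar J=\widehat J$ and $\theta=c^{-1/2}$. ∎

### A.2. Proofs of Corollaries 3.2 and 3.3

For each $\lambda$, the definition of $\widehat\lambda$ gives
$$\mathbb E|\widetilde f-f|^2\le|\mathsf f_\lambda-f|^2+p(M(\lambda))+2\,\mathrm{df}(\widetilde f)-\mathbb Ep(\widehat m).\tag{A.3}$$
By (3.2) with $c=16$, the last two terms sum to at most 24. This is (1.5). For $a\le1/8$ and $m\ge1$,
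$$p^{(a)}(m)/m\ge36\ell_m+7\ge16\ell_m+8\log\ell_m+27\ge p_{16}(m)/m.$$
This proves Corollary 3.2.

The first three bounds of Corollary 3.3 follow by restricting the infimum in (1.5). The third implies the fourth when $M\le\sqrt n$.

For $M>\sqrt n$, put $t=\log(eM/\sqrt n)$. If $t>n$, take $\lambda=0$ in (1.5). Otherwise let $m=\lceil\sqrt{n/t}\rceil$, so that $m\le M$, $m\le2\sqrt{n/t}$ and $\ell_m\le2t$. By Maurey's argument [7, Lemma B.1], some $\lambda'$ with $M(\lambda')\le m$ satisfies
$$\|\mathsf f_{\lambda'}-f\|_n^2\le\inf_{\lambda\in\Lambda^M}\|\mathsf f_\lambda-f\|_n^2+L^2/m.$$
Using $\lambda'$ in (1.5) leaves a remainder of at most $(L^2+4A\sigma^2)\sqrt{t/n}+24\sigma^2/n$. ∎

### A.3. Proof of Theorem 4.1

Fix $\lambda$ with $M(\lambda)\le D$ and a set $J^*$ of size $D$ containing its support. Write $\Pi_*=\Pi_{J^*}$ and $\Pi_\cup=\Pi_{\widehat J\cup J^*}$, and put
$$\delta=\mathrm{crit}(J^*)-\mathrm{crit}(\widehat J)\ge0,\qquad S=p(\widehat m)+\delta,\qquad\omega=|\Pi_\cup W|.$$
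Lemma B.1, applied to the projections $\Pi_{J\cup J^*}-\Pi_*$, gives
$$\omega^2\le2h(\widehat m)+\xi^*,\qquad\xi^*\ge0,\quad\mathbb E\xi^*\le D+16.\tag{A.4}$$
By the definition of $\delta$,
$$|\widetilde f-f|^2-|\Pi_*Y-f|^2=p(D)-S+2\langle W,\widetilde f-\Pi_*Y\rangle.\tag{A.5}$$
Comparing $\widehat J$ with $\widehat J\cup J^*$ and using (A3), we get $|\Pi_\cup Y-\widetilde f|^2\le p(D)$. By Pythagoras' theorem,
$$|\Pi_\cup Y-\Pi_*Y|^2=S-p(D)+|\Pi_\cup Y-\widetilde f|^2\le S.$$
Therefore
$$\langle W,\widetilde f-\Pi_*Y\rangle\le\omega\big(\sqrt S+\sqrt{p(D)}\big).\tag{A.6}$$

*Proof of (i).* Put $s=\mathbb ES$, so that $c\,\mathbb Eh(\widehat m)\le\mathbb Ep(\widehat m)\le s$. The expectation of the inner product in (A.5) is at most $\mathrm{df}(\widetilde f)$, to which (3.2) applies. It can also be bounded by (A.4), (A.6) and the Cauchy–Schwarz inequality. Since $\mathbb E|\Pi_*Y-f|^2\le|\mathsf f_\lambda-f|^2+D$, the excess $\mathbb E|\widetilde f-f|^2-|\mathsf f_\lambda-f|^2$ is at most
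$$D+p(D)-s+2\min\Big\{\frac{2s}{\sqrt c}+3\sqrt c,\ \sqrt{\frac{2s}c+D+16}\,\big(\sqrt s+\sqrt{p(D)}\big)\Big\}.$$
Define $w\ge0$ by $s=cw^2D\log(M/D)$. After division by $D\log(M/D)$, the bound is at most $\rho(c,w)+(1+w)\,o(1)$, where $o(1)$ depends only on $M$, $D$ and $p$. For $c>8$, $\rho(c,w)$ tends to $-\infty$ quadratically in $w$. The supremum of the bound over $w$ therefore tends to $\rho(c)$.

*Proof of (ii).* Let $p=p^{(a)}$ with $a\le1/3$. Then $p(m)\ge m(16\ell_m+4\sqrt{\ell_m}+2)$. It follows that $p\ge9h$. It also follows that $p(m)\ge p_{16}(m)$ for $m\le\tau M$, where $\tau>0$ is an absolute constant.

Let $\mathcal B=\{\widehat m>\tau M\}$. Define $\bar J=J^*$ on $\mathcal B$ and $\bar J=\widehat J$ elsewhere. For large $M$ we have $\bar m\le\tau M$, and $\gamma=\delta\mathbf 1_{\mathcal B}$. Since $\mathrm{crit}(\bar J)\le\mathrm{crit}(J^*)$, the argument for (A.3) and inequality (3.1) with $\theta=1/4$ give
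$$\mathbb E|\bar f-f|^2\le|\mathsf f_\lambda-f|^2+p(D)+24+\tfrac12\mathbb E\,\delta\mathbf 1_{\mathcal B}.\tag{A.7}$$

On $\mathcal B$, use (A.4)–(A.6) together with $2\omega\sqrt S\le2\omega^2+S/2$ and $2\omega\sqrt{p(D)}\le\omega^2/8+8p(D)$. This yields
$$|\widetilde f-f|^2-|\bar f-f|^2\le9p(D)-\frac S2+\frac{17}8\omega^2\le9p(D)-\frac{p(\widehat m)}{36}-\frac\delta2+3\xi^*.$$
On this event $p(\widehat m)\ge\tau M$, whereas $p(D)=o(M)$. For large $M$ the right side is thus at most $3\xi^*-\delta/2$. Off $\mathcal B$ the two estimators agree. Taking expectations and adding (A.7) completes the proof. ∎

### A.4. The examples

Both lower bound theorems follow from the next proposition. It needs an upper bound on the penalty at only one model size $k$.

**Proposition A.1.** *Let $M\to\infty$ along a sequence, and let the integers $k=k_M\ge1$ satisfy $\ell:=\log(M/k)\to\infty$. Assume (A1), (A2) and, for some $c\in[0,\infty)$,*
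$$p(\lceil tk\rceil)\ge(c-o(1))\,tk\ell\qquad\text{for every fixed }t>0.\tag{A.8}$$

*(i) We have $\liminf\Delta_M(p,k)/(k\ell)\ge c$.*

*Suppose in addition that $p(k)\le(c+o(1))k\ell$, that $1\le D\le k$, and that $k/D\to w^2$ with $1\le w<\infty$.*

*(ii) If $c<8$, then $\liminf\Delta_M(p,D)/(D\ell)\ge\kappa w^2$, where $\kappa>0$ depends only on $c$.*

*(iii) If $c\ge8$, then $\liminf\Delta_M(p,D)/(D\ell)\ge\rho(c,w)$.*

**Proof.** Dictionaries with fewer than $M$ elements are completed with zero vectors. Apply (A.8) on finer and finer finite grids of $t$ and use monotonicity. This shows that, for every fixed $A$,
$$p(m)\ge c\ell m-o(k\ell)\qquad\text{uniformly in }m\le Ak.\tag{A.9}$$

*Proof of (i).* We may assume $c>0$. Take $k$ orthonormal elements $e_1,\dots,e_k$ and $f=\sqrt{c'\ell}\sum_je_j$, where $0<c'<c$. Let $m$ be the number of these elements that are selected. Comparison with the empty model gives
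$$p(m)\le|\widetilde f|^2\le\big(\sqrt{c'\ell m}+O_P(\sqrt k)\big)^2=c'\ell m+o_P(k\ell).$$
By (A.9), $m=o_P(k)$. The loss is at least $c'\ell(k-m)$, and the approximation error is zero. Take expectations and let $c'\uparrow c$.

*Preliminaries for (ii) and (iii).* Write $\Delta=\Delta_M(p,D)$, $b=\sqrt{2\ell}$ and $r=\sqrt{c/2}$. Passing to a subsequence that realizes the lower limit, we may assume $\Delta=O(k\ell)$, since otherwise there is nothing to prove. We will use the standard fact that the maximum of $N$ independent standard normal variables, divided by $\sqrt{2\log N}$, tends to one in $L^2$.

First take an orthonormal dictionary and $f=0$. Let $T_m$ be the sum of the $m$ largest squared noise coordinates. Then $|\widetilde f|^2\ge T_m-p(m)$ for every $m$. Splitting the coordinates into $m$ blocks of size $\lfloor M/m\rfloor$ shows that $\mathbb ET_m\ge c_1h(m)$ for an absolute $c_1>0$. Thus
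$$p(m)\ge\mathbb ET_m-\Delta\ge c_1h(m)-\Delta,\qquad0\le m\le M.\tag{A.10}$$

Now consider any example in which some $f^*=\mathsf f_{\lambda^*}$ with $M(\lambda^*)\le D$ satisfies $|f^*-f|^2=O(k\ell)$. We claim that
$$|\widetilde f-f^*|^2=O_P(kb^2),\qquad p(\widehat m)\ge r^2b^2\widehat m-o_P(kb^2).\tag{A.11}$$
The first statement follows from $\mathbb E|\widetilde f-f|^2\le|f^*-f|^2+\Delta$. For the second, comparison of $\widehat\lambda$ with $\lambda^*$ gives
$$p(\widehat m)\le p(D)+|f^*-f|^2+2\omega|\widetilde f-f^*|.$$
Here $\omega$ satisfies (A.4), whose proof did not use (A3). By (A.10) and $p(D)\le p(k)$,
$$c_1h(\widehat m)\le O_P(k\ell)+O_P(\sqrt{k\ell})\sqrt{h(\widehat m)}.$$
So $h(\widehat m)=O_P(k\ell)$. Since $h$ is increasing and $h(Ak)/(k\ell)\to A$ for every fixed integer $A$, we get $\widehat m=O_P(k)$. Now (A.9) gives the claim.

In such an example, the variable
$$\mathcal E=\big\{|\widetilde f-f|^2-|f^*-f|^2\big\}/(kb^2)$$
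is bounded below by a constant. Consequently, a bound $\mathcal E\ge e_0-o_P(1)$ implies $\liminf\Delta/(kb^2)\ge e_0$.

*Proof of (ii).* If $c<2$, then (A.10) at $m=k$ gives $\Delta\ge(2-c-o(1))k\ell$, which suffices.

Let $2\le c<8$, so that $1\le r<2$. Choose $\mu\in(r-1,r/2)$, and then $\beta>0$ so small that
$$2\kappa_0:=(1+\mu)^2(1-\beta^2)-r^2>0.$$
With $e_1,\dots,e_M,u$ orthonormal, take
$$f_j=e_j+\beta k^{-1/2}u,\qquad f=\mu b\sqrt k\,\beta^{-1}u,\qquad f^*=0.$$
Form $k$ disjoint blocks of $\lfloor M/k\rfloor$ indices. In each block, put weight $b(1+\mu)$ on the index that maximizes $\langle W,e_j\rangle$. The resulting $\lambda$ satisfies
$$|Y|^2-|Y-\mathsf f_\lambda|^2=kb^2\{(1+\mu)^2(1-\beta^2)+o_P(1)\}.$$
Since $|Y|^2-|Y-\widetilde f|^2=|\widetilde f|^2$, minimality and (A.11) imply that
$$|\widetilde f|^2\ge r^2b^2\widehat m+\kappa_0kb^2$$
with probability tending to one. On that event,
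$$\langle f,\widetilde f\rangle=\mu b\sum_j\widehat\lambda_j\le\mu b\sqrt{\widehat m}\,|\widetilde f|\le(\mu/r)|\widetilde f|^2.$$
Hence $\mathcal E\ge(1-2\mu/r)\kappa_0>0$ there, which proves (ii).

*Proof of (iii).* Here $r\ge2$. We give the signal a large component that can be represented either by $D$ oracle elements or by one element from each of $k$ groups. The second representation will narrowly win, and it leaves $k$ free choices with which to fit the noise.

*Parameters.* Fix $\alpha$ with $r<\alpha<r\min(\sqrt2,1+1/w)$. Define $\mu_0$ by
$$\alpha^2-2(1+\mu_0)\alpha+r^2=r^2/w^2.\tag{A.12}$$
Then $1+\mu_0\ge\alpha/2>1$. Also $\mu_0<r-1$, because $(\alpha-r)^2<r^2/w^2$. Fix $\mu\in(\mu_0,r-1)$ and put
$$q(x)=x^2-2|x|-2\mu x+r^2\mathbf 1_{\{x\ne0\}}.$$
We have $q\ge0$ and $q(\alpha)<r^2/w^2$. Choose $\beta>0$ with $q(\alpha)+\beta^2<r^2/w^2$.

We need the following fact. If $m\ge2$ nonzero numbers $x_j$ have sum $z\in(1,\sqrt2r)$, then
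$$\sum_jq(x_j)\ge q(z)+\min\{r^2-z^2/2,\ (z-1)(r^2-z)\}.\tag{A.13}$$
Indeed, with $y=\sum_j|x_j|\ge z$, the left side is at least $y^2/m-2y-2\mu z+r^2m$. If $m\le z$, this expression increases in $y\ge z$, and at $y=z$ it equals $q(z)+(m-1)(r^2-z^2/m)$. If $m>z$, use $y^2/m-2y\ge-m$ to bound it below by $(r^2-1)z-2\mu z=q(z)+(z-1)(r^2-z)$. This proves (A.13). The minimum there is bounded away from zero for $z$ near $\alpha$.

*The dictionary.* Let $\mathcal L\subset\mathbb R^{D+k}$ be the line spanned by the vector whose first $D$ entries are $-1$ and whose last $k$ entries are $1$. Let $g_1,\dots,g_D,g'_1,\dots,g'_k$ be the projections of the coordinate vectors onto $\mathcal L^\perp$, multiplied by $\sqrt M$. Then $\sum_lg_l=\sum_ig'_i$.

Put $N=\lfloor(M-D)/k\rfloor$. Take orthonormal vectors $u$ and $e_{ij}$, for $i\le k$ and $j\le N$, all orthogonal to $\mathbb R^{D+k}$. The dictionary consists of $g_1,\dots,g_D$ and
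$$f_{ij}=g'_i+b\alpha\,e_{ij}+b\beta k^{-1/2}u.$$
Take
$$f^*=\sum_lg_l,\qquad f=f^*+b\mu\alpha\beta^{-1}\sqrt k\,u.$$

For weights $t_l$ on $g_l$ and $\lambda_{ij}$ on $f_{ij}$, write $x_{ij}=\alpha\lambda_{ij}$, $s_i=\sum_j\lambda_{ij}$ and $\bar s=k^{-1}\sum_is_i$. Then
$$\mathsf f_\lambda-f^*=v+b\sum_{i,j}x_{ij}e_{ij}+b\beta\sqrt k\,\bar s\,u,\qquad\langle f-f^*,\mathsf f_\lambda-f^*\rangle=b^2\mu\sum_{i,j}x_{ij}.\tag{A.14}$$
Here $v\in\mathcal L^\perp$, and $|v|/\sqrt M$ is the distance from $((t_l-1)_l,(s_i)_i)$ to $\mathcal L$.

*The criterion.* Set
$$G(\lambda)=\big\{|Y-\mathsf f_\lambda|^2+p(M(\lambda))-|Y-f^*|^2\big\}/(kb^2),\qquad Z_{ij}=\langle W,e_{ij}\rangle.$$
Consider the candidate that puts weight one, in each group $i$, on the element with the largest $Z_{ij}$, and has no other nonzero weight. For it $v=0$. Since $\log N\sim\ell$,
$$G(\widehat\lambda)\le q(\alpha)+\beta^2+o_P(1).\tag{A.15}$$

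From now on $t_l,x_{ij},s_i,\bar s,v$ refer to $\widehat\lambda$. By (A.11) and (A.14), $\sum x_{ij}^2=O_P(k)$ and $\bar s=O_P(1)$. Since $kb^2=o(M)$, we also have $|v|/\sqrt M=o_P(1)$. Hence
$$\max_i|s_i-\bar s|=o_P(1),\qquad\max_l|t_l-1+\bar s|=o_P(1).\tag{A.16}$$

We next bound the three noise terms in $G(\widehat\lambda)$. First, $|v|^2-2\langle W,v\rangle\ge-O_P(k)$, because $\mathcal L^\perp$ has dimension less than $2k$. Second, $b\beta\sqrt k\,\bar s\langle W,u\rangle=o_P(kb^2)$. Third, $\mathbb E\sum(|Z_{ij}|-b)_+^2\le Me^{-b^2/2}=k$, so the Cauchy–Schwarz inequality gives
$$\sum x_{ij}Z_{ij}\le b\sum|x_{ij}|+O_P(k).$$
Let $\widehat D$ be the number of nonzero $t_l$. These three bounds and (A.11) give
$$G(\widehat\lambda)\ge\frac1k\sum_{i,j}q(x_{ij})+\beta^2\bar s^2+\frac{r^2\widehat D}k-o_P(1).\tag{A.17}$$

*The selected model.* Recall that $q\ge0$ and $q(\alpha)+\beta^2<r^2/w^2$. Hence (A.15) and (A.17) force $\widehat D<D$ with probability tending to one. Some $t_l$ then vanishes. By (A.16), $\bar s=1+o_P(1)$ and $\sum_jx_{ij}=\alpha+o_P(1)$ uniformly in $i$.

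Comparing (A.15) and (A.17) again,
$$\frac1k\sum_{i,j}q(x_{ij})\le q(\alpha)+o_P(1).$$
A group with one nonzero weight contributes $q(\alpha)+o_P(1)$ to the sum. By (A.13), a group with several contributes more by a fixed positive amount. So all but $o_P(k)$ groups have exactly one nonzero weight, and $\sum x_{ij}^2\ge k\alpha^2-o_P(k)$. By (A.14),
$$\mathcal E\ge\alpha^2-2\mu\alpha-o_P(1).$$

Finally, $kb^2/(D\ell)\to2w^2$. Letting $\mu\downarrow\mu_0$ and using (A.12),
$$\liminf\frac{\Delta}{D\ell}\ge2w^2\Big(2\alpha-r^2+\frac{r^2}{w^2}\Big)=c(1-w^2)+4w^2\alpha.$$
As $\alpha\uparrow r\min(\sqrt2,1+1/w)$, the right side tends to $\rho(c,w)$. ∎

### A.5. Proofs of Theorems 5.1 and 5.2

*Proof of Theorem 5.1.* A penalty of level $c$ satisfies both penalty conditions of Proposition A.1 for every $k=o(M)$. If $k/D$ is bounded and $k\ge D$, then $\ell\sim\log(M/D)$.

For $c\ge16$, part (i) of the proposition with $k=D$ gives $\underline\rho\ge c$, which proves both assertions. For $c<8$, use part (ii) with $k=jD$ and let the integer $j$ grow. This gives $\underline\rho=\infty$.

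Let $8\le c<16$. Then $\rho(c,\cdot)$ increases on $[0,1]$, so $\rho(c)=\sup_{w\ge1}\rho(c,w)$. If $D\to\infty$, part (iii) with $k=\lceil w^2D\rceil$ therefore gives $\underline\rho\ge\rho(c)$. For arbitrary $D$, the choice $k=3D$ gives
$$\underline\rho\ge\rho(c,\sqrt3)=16+2(\sqrt c-2)(4-\sqrt c)>16.\qquad∎$$

*Proof of Theorem 5.2.* Corollary 3.2 gives $\Delta_M(p_{16},D)\le p_{16}(D)+24$. This is $(16+o(1))D\log(M/D)$ uniformly in $D\le D_M$.

Suppose that the lower bound fails. Then there are $\varepsilon>0$, infinitely many $M$, and penalties $p=p_M$ such that
$$\Delta_M(p,D)\le(16-\varepsilon)D\log(M/D)\qquad\text{for all }1\le D\le D_M.\tag{A.18}$$
Pass to a subsequence along which, for every $m\ge1$,
$$a_{M,m}:=\min\{p(m)/(m\log M),\,16\}\longrightarrow a_m.$$
Let $c=\liminf_{m\to\infty}a_m\in[0,16]$, and choose $k_j\to\infty$ with $a_{k_j}\to c$. Then choose increasing $M_j$ in the subsequence so large that
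$$k_j\le D_{M_j},\qquad(jk_j)^j\le M_j,\qquad\max_{m\le jk_j}|a_{M_j,m}-a_m|\le1/j.$$
Along $(M_j,k_j)$ we have $\ell\sim\log M$, and (A.8) holds.

If $c=16$, Proposition A.1(i) contradicts (A.18). If $c<16$, we also have $p(k)\le(c+o(1))k\ell$. Take $D=\lfloor k/w^2\rfloor$. For $8\le c<16$, Proposition A.1(iii) with $w^2=3$ contradicts (A.18). For $c<8$, so does Proposition A.1(ii) with $w$ large. ∎

## Appendix B: Technical lemmas

The first lemma is a standard union bound; compare [5].

**Lemma B.1.** *Let $W\sim N(0,I_n)$. For each $J\subset\{1,\dots,M\}$, let $Q_J$ be a deterministic orthogonal projection of rank at most $|J|$. There is a random variable $\xi\ge0$ with $\mathbb E\xi\le16$ such that $|Q_JW|^2\le2h(|J|)+\xi$ for all $J$.*

**Proof.** Take $\xi=\sum_J(|Q_JW|^2-2h(|J|))_+$. For $m\ge1$, put $x=2h(m)/m$ and $u=1-1/x$. Then $14/3\le x\le14\ell_m/3$, so $u>2/e$ and $y_+\le e^{uy/2}$ for all real $y$. Therefore
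$$\mathbb E(\chi^2_m-mx)_+\le(1-u)^{-m/2}e^{-umx/2}=\exp\Big\{-\frac m2(x-1-\log x)\Big\}.$$
Moreover,
$$x-1-\log x\ge2\ell_m+\tfrac53-\log\tfrac{14}3\ge2\ell_m+\tfrac18.$$
Since $\binom Mm\le e^{m\ell_m}$, we get $\mathbb E\xi\le\sum_{m\ge1}e^{-m/16}\le16$. ∎

For the second lemma we use Föllmer's theorem [10, 12] in the following form. Let $\zeta$ be a random vector whose law has finite Kullback divergence $K$ from $N(0,I_n)$. Let $(\beta_t)$ be an independent standard Brownian bridge in $\mathbb R^n$, and put
$$\zeta_t=t\zeta+\beta_t,\qquad u_t=\frac{\mathbb E(\zeta-\zeta_t\mid\zeta_s,\ s\le t)}{1-t}.$$
Then $\zeta_t-\int_0^tu_s\,ds$ is a standard Brownian motion on $[0,1]$ in the filtration of $(\zeta_t)$, and $\mathbb E\int_0^1|u_t|^2dt=2K$.

**Lemma B.2.** *Let $W\sim N(0,I_n)$. Let $F$ be a square integrable random vector in $\mathbb R^n$ whose mutual information $I$ with $W$ is finite, and write $\mathbb E(F\mid W)=\varphi(W)$. On an extension of the probability space there is $W'\sim N(0,I_n)$, independent of $F$, such that for every $\theta>0$*
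$$\max\big\{0,\ \theta\,\mathbb E\langle W'-W,\varphi(W')\rangle\big\}\le2I-2\theta\,\mathbb E\langle W,F\rangle+\theta^2\,\mathrm{Var}(F).$$

**Proof.** Subtracting a constant vector from $F$ changes neither side, so assume $\mathbb EF=0$. Let $W_t=tW+\beta_t$, with a bridge independent of all other variables. Unconditionally, $(W_t)$ is a standard Brownian motion. Put
$$\mathcal G_t=\sigma(F,\ W_s:s\le t),\qquad u_t=\frac{\mathbb E(W-W_t\mid\mathcal G_t)}{1-t},\qquad B_t=W_t-\int_0^tu_s\,ds.$$
Apply Föllmer's theorem conditionally on $F$. It shows that $B$ is a $(\mathcal G_t)$-Brownian motion and that $\mathbb E\int_0^1|u_t|^2dt=2I$. Since $F$ is $\mathcal G_0$-measurable, $W'=B_1$ is standard Gaussian and independent of $F$.

Let $z_t=u_t-\theta F$. From $W-W_t=(1-t)W-\beta_t$ we get $\mathbb E\langle u_t,F\rangle=\mathbb E\langle W,F\rangle$. Hence
$$\int_0^1\mathbb E|z_t|^2dt=2I-2\theta\,\mathbb E\langle W,F\rangle+\theta^2\,\mathrm{Var}(F).\tag{B.1}$$
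In particular, the right side is nonnegative.

Define $\varphi_t(x)=\mathbb E\varphi(x+\sqrt{1-t}\,Z)$ with $Z\sim N(0,I_n)$. Then
$$\mathbb E(\varphi(W')\mid\mathcal G_t)=\varphi_t(B_t),\qquad\mathbb E(F\mid W_t)=\varphi_t(W_t),\qquad\mathbb E(u_t\mid W_t)=0.$$
The second identity holds because $F$ and $W_t$ are conditionally independent given $W$. The third holds because $(W_t)$ is a Brownian motion.

The last two identities give $\mathbb E(z_t\mid W_t)=-\theta\varphi_t(W_t)$. Since $B_t$ and $W_t$ have the same law, Jensen's inequality yields
$$\theta^2\,\mathbb E|\varphi_t(B_t)|^2\le\mathbb E|z_t|^2.\tag{B.2}$$

Finally, $W'-W=-\int_0^1u_t\,dt$, and $\mathbb E\langle F,\varphi(W')\rangle=0$ by independence. So
$$\theta\,\mathbb E\langle W'-W,\varphi(W')\rangle=-\theta\int_0^1\mathbb E\langle z_t,\varphi_t(B_t)\rangle\,dt\le\int_0^1\mathbb E|z_t|^2dt,$$
by the Cauchy–Schwarz inequality and (B.2). Identity (B.1) completes the proof. ∎
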